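# Routing Vehicles to Minimize Fuel Consumption with a Bounded Number of Offloads

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaur, Mudgal and Singh asked how well the cumulative vehicle routing problem can be approximated when the number of offloads is part of the input. We give constant factor algorithms for feasible instances with one depot in an arbitrary metric. None of them exceeds the permitted number of offloads.

When fuel per unit distance is an affine function of the load, we obtain factor 5.23. The capacity is respected if the objects have equal weights, and is exceeded by at most the largest object weight otherwise. For unequal weights some excess is unavoidable unless P = NP, and we reduce it to an $\varepsilon$ fraction with factor $O(1/\varepsilon)$. For equal weights linearity is unnecessary: one absolute constant factor is achievable for every nondecreasing fuel curve, with the capacity respected exactly.

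*Keywords:* Approximation Algorithms, Fuel Consumption, Cumulative Vehicle Routing Problem, Tour Partitioning

## 1. Introduction

A loaded vehicle burns more fuel than an empty one. The cumulative vehicle routing problem (CumVRP) models this by charging each unit of distance at a rate that grows with the cargo on board.

If the vehicle may unload as often as it likes, it can always stay light. Gaur, Mudgal and Singh [9] used this freedom to obtain constant factor approximations by cutting a traveling salesperson tour into many light trips. At the other extreme, a single trip gives a form of the minimum latency problem [3]. The paper [9] closes by asking about the range in between, where the number of offloads is given. This is the situation of an operator who has $k$ vehicles and sends each one out once.

The bound on offloads changes the problem. Take a weightless vehicle and $n$ unit objects at the leaves of a unit star. The lower bound of [9] is of order $n$, while $k$ trips need fuel of order $n^2/k$. Moreover, when $k$ full loads are barely enough, no capacity can be wasted.

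### 1.1. Cumulative VRPs with bounded offloads

**Input.** All numbers are rational. We are given:

1. A metric $d$ on $\{0,1,\dots,n\}$, with positive distances between distinct vertices. Vertex $0$ is the depot, and $d_v=d(0,v)$.
2. An object of weight $w_v>0$ at each vertex $v\ne0$.
3. A capacity $Q$, possibly infinite, and a positive integer $k$.

**Fuel Consumption Model.** A vehicle with load $x$ consumes $r(x)$ per unit distance. We call this its *rate*. In the *linear model*, $r(x)=a+bx$ with $a,b\ge0$. In Section 3.2, $r$ is any nonnegative nondecreasing function.

**Feasible Solution.** A *schedule* consists of at most $k$ trips. A trip leaves the depot empty, picks up objects, and offloads them at the depot when it ends. Every object is picked up by one trip. The schedule is *feasible* if no trip collects more than $Q$. We let a trip revisit vertices and pass through the depot without offloading, since short-circuiting such visits never costs fuel.

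**Objective.** We seek a feasible schedule of minimum fuel consumption, denoted by OPT. We assume throughout that a feasible schedule exists.

### 1.2. Our contributions

We keep the four versions distinguished in [9], with equal or unequal weights and infinite or finite capacity. All our algorithms are deterministic, make at most $k$ offloads, and run in polynomial time for fixed $\varepsilon\in(0,1]$. Each factor is measured against OPT for capacity $Q$.

| Version | Fuel model | Factor | Largest load |
|---|---|---|---|
| EQ-INF-FM, UNEQ-INF-FM | linear | 5.23 | unrestricted |
| EQ-CAP-FM | linear | 5.23 | $Q$ |
| UNEQ-CAP-FM | linear | 5.23 | $Q+\max_v w_v$ |
| UNEQ-CAP-FM | linear | $O(1/\varepsilon)$ | $(1+\varepsilon)Q$ |
| EQ-INF-FM, EQ-CAP-FM | any nondecreasing $r$ | $O(1)$ | $Q$ |

The excess for UNEQ-CAP-FM cannot be removed unless P = NP. If $k=2$ and $Q$ is half the total weight, finding any feasible schedule is the PARTITION problem.

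We know of no earlier constant factor under both a capacity and a given number of offloads. The case of $a=0$ and unit weights is, after reversing time, the unit-demand cumulative capacitated VRP of Ngueveu, Prins and Wolfler Calvo [18]. There, $k$ vehicles each visit at most $Q$ customers, and the sum of arrival times is minimized.

Our method divides the *load* of the vehicles into layers in which the rate changes by a constant factor. Each layer has its own tour, which is partitioned among all $k$ trips. The trips fill up together, so both limits hold by construction. With a linear rate only their average load matters, and their lengths need not be balanced.

## 2. Previous Work

With unlimited offloads, [9] gives factors between 2.5 and 4. Zhao and Xiao [21] improved the factor 4 to a randomized 3.194. Exact methods for a limited number of trips are studied in [17].

With $a=0$ and infinite capacity we obtain the $k$-traveling repairmen problem [7]. The best published factor that we know for it is 7.183, due to Post and Swamy [19]. Martin and Salavatipour [15] give constant factors for capacitated repairmen. Their vehicles may reload any number of times, so the number of trips is not bounded.

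We use two known results. Put $W=\sum_v w_v$ and $D=\sum_v w_vd_v$. A *tour* is a cycle through the depot, not necessarily spanning. We write $|\cdot|$ for the length of a tour, path or tree. Let $C^*$ be an optimal traveling salesperson tour.

**Theorem 1.** [13, 6] *Every feasible schedule has length at least $\max(|C^*|,2D/Q)$. A spanning tour of length at most $1.5|C^*|$ can be found in polynomial time.*

**Theorem 2.** [20] *Suppose jobs of sizes $w_v$ are fractionally assigned to machines, with loads at most $Q$ and a linear cost. In polynomial time one can find an integral assignment within the same support, of no larger cost, with loads at most $Q+\max_v w_v$.*

We also borrow several ideas.

- Averaging over the partitions of a tour is due to Haimovich and Rinnooy Kan [13]. Averaging over its two directions is used in [9].
- Concatenating tours at geometric scales with a random offset comes from the minimum latency literature [3, 10].
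- Post and Swamy [19] find a convex combination of two trees that meets a quota and costs no more than any family of rooted paths meeting it. This extends the single-path result of [4]. Hard capacities force us to meet the quota with one tour. Section 3.1 does so with the primal-dual method [11], interpolation in the manner of Garg [8], and the guessing step of Arora and Karakostas [1].
- Section 3.2 groups vertices by distance from the depot, as in [12]. It adapts the covering algorithms of [2, 5].

## 3. Our Results

Until Section 3.2 the model is linear. We may assume $k\le n$ and $Q\le W$, replacing an infinite capacity by $W$. Feasibility gives $W\le kQ$. Let $1/\varepsilon$ be a positive integer. A *rooted path* is a path that starts at the depot.

Fix an optimal schedule. Write $\mathrm{OPT}=A+B$, where $A$ is $a$ times its length. Let $L(x)$ be the distance it travels with load greater than $x$.

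**Theorem 3.** *We have*
$$A\ge a\max\left(|C^*|,\frac{2D}{Q}\right),\qquad B=b\int_0^Q L(x)\,dx\ \ge\ bD .$$
*For each $x\in[0,Q]$ there are rooted paths of total length $L(x)$ whose objects weigh at least $W-kx$.*

**Proof:** The bound on $A$ is Theorem 1. The integral of load over distance equals $\int_0^Q L(x)\,dx$, and object $v$ is carried for a distance of at least $d_v$.

For the last claim, take each trip from the pickup that raises its load above $x$ to its end, and reverse it. This omits weight at most $x$ from each trip. ∎

The next theorem is proved in Section 3.1.

**Theorem 4.** *Consider a metric with a depot, positive weights on the other vertices, and a quota $m$ not exceeding the total weight. Let $L$ be the least total length of a family of rooted paths whose vertices weigh at least $m$. For fixed $\varepsilon$, a tour of weight at least $m$ and length at most $(2+\varepsilon)L$ can be found in polynomial time.*

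We first build a *fractional* schedule, in which objects may be split. We may also place artificial *ballast* at the depot. Removing it afterwards only saves fuel. For amounts $z_v\ge0$ located at the vertices, write $D(z)=\sum_v z_vd_v$.

**Lemma 1.** *Suppose $k$ unfinished trips stand at the depot with loads at most $x$ and average load $x'<x$. Let a tour $C$ carry amounts $z$ of total $k(x-x')$. In polynomial time we can extend each trip by a loop from the depot, so that $z$ is collected and every load becomes $x$. The additional fuel is at most*
$$r\!\left(\frac{x+x'}2\right)\left(|C|+\frac{2D(z)}{x-x'}\right).$$

**Proof:** Let trip $j$ have load $x-\Delta_j$, and put $M=\sum_j\Delta_j=k(x-x')$. On a circle of circumference $M$, lay out intervals of lengths $z_v$ in the order of $C$. Each edge of $C$ corresponds to the point between two consecutive intervals.

Divide the circle into arcs of lengths $\Delta_1,\dots,\Delta_k$, and rotate this division uniformly at random. Loop $j$ goes to the start of arc $j$, follows $C$ while collecting the arc, and returns. The arc contains a given edge with probability $\Delta_j/M$, and each of its ends is uniform on the circle. The expected length of the loop is therefore at most $(\Delta_j|C|+2D(z))/M$.

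On every edge of loop $j$, the loads in the two directions of travel average to $x-\Delta_j/2$. So the better direction costs at most $r(x-\Delta_j/2)$ times the length of the loop. With $\bar r=r((x+x')/2)$, we have
$$\sum_j r(x-\Delta_j/2)=k\bar r,\qquad \sum_j \Delta_j\,r(x-\Delta_j/2)\le M\bar r .$$
The inequality follows from $\sum_j\Delta_j^2\ge M^2/k$. This proves the bound in expectation. The loop lengths change at only $O(nk)$ rotations, so we can try all cases. ∎

The layer just below the capacity may be very thin. This makes the coefficient of $D(z)$ in Lemma 1 large, so in that layer we must also control $D(z)$.

**Lemma 2.** *Let $0<x<Q$, $\Delta=Q-x$ and $\eta>0$. In polynomial time we can find a tour $C$ and amounts $z_v\le w_v$ on it, of total at least $W-kx$, such that*
$$|C|+2\eta D(z)\le(2+\varepsilon)(1+\varepsilon)(1+2\eta\Delta)L(x).$$

**Proof:** Replace each object $v$ by $1/\varepsilon$ pieces of weight $u_v=\varepsilon\min(w_v,\Delta)$. Put each piece on a new leaf, joined to $v$ by an edge of length $\eta u_vd_v$. Consider the metric on the leaves and the depot. A tour there projects to a tour $C$ with amounts $z$, and its length is at least $|C|+2\eta D(z)$.

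Consider an optimal trip with final load $q>x$, and its path $P$ from Theorem 3. All objects on $P$, except the one picked up first, lie entirely above load $x$. They weigh at most $q-x\le\Delta$ together. Take all their pieces, and just enough pieces of the first object to reach weight $q-x$.

The weight taken is at most $(1+\varepsilon)\Delta$, and every $v$ on $P$ has $d_v\le|P|$. Visiting these leaves thus lengthens $P$ by at most $2\eta(1+\varepsilon)\Delta|P|$. Over all trips, the weight taken is at least $W-kx$. Now apply Theorem 4 in the new metric. ∎

**Theorem 5 (layered partition).** *For fixed $\varepsilon$, we can find in polynomial time a fractional schedule with at most $k$ trips, loads at most $Q$, and fuel at most*
$$\frac92A+\left(\frac32+\frac6{\ln5}\right)B+O(\varepsilon)\,\mathrm{OPT}.$$

**Proof:** The case $a=b=0$ is trivial. If $a=0<b$, replace $a$ by $\varepsilon b\min_v w_v/2$. A trip is at most twice as long as the distance over which its first object is carried, so the fuel of the fixed optimal schedule grows by at most $\varepsilon B$. The arguments above and below use only the feasibility of that schedule. We may thus assume $a>0$.

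Place ballast $kQ-W$ at the depot, so that the total weight is $kQ$. Let $\hat C$ be a spanning tour with $|\hat C|\le1.5|C^*|$.

Suppose first that $bQ=4at$ with $t\le1$. Apply Lemma 1 to $\hat C$ with $x'=0$ and $x=Q$. Since $2aD/Q=bD/2+(1-t)2aD/Q$, the fuel is at most
$$1.5(1+2t)A+(1-t)A+1.5\,bD\le4.5A+1.5B.$$
From now on $bQ>4a$.

*Layers.* Put $\rho_0=r(Q)>5a$. Take $\rho_1\in(\rho_0/5,\rho_0]$, to be chosen later, and put $\rho_i=\rho_1/5^{i-1}$ for $i\ge1$. Let $h$ be the last index with $\rho_h>a$. It is polynomial in the input size. Define $x_i$ by $r(x_i)=\rho_i$. Then
$$0<x_h\le 4a/b<x_{h-1}\le\dots\le x_0=Q .$$
Layer $i$ is the range of loads $[x_i,x_{i-1}]$. If $\rho_1=\rho_0$, layer 1 is empty and is skipped.

For $2\le i\le h$, Theorems 3 and 4 give a tour $C_i$ with object weight at least $W-kx_i$ and $|C_i|\le(2+\varepsilon)L(x_i)$. We obtain $C_1$ from Lemma 2 with
$$x=x_1,\qquad \Delta=\frac{\rho_0-\rho_1}{b},\qquad \eta=\frac{5\rho_1-\rho_0}{2(\rho_0+\rho_1)\Delta}.$$

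For $i=1,\dots,h$ in turn, allot to layer $i$ amounts $z^i$ on $C_i$ of total $k(x_{i-1}-x_i)$. For $i=1$ use only ballast and the amounts returned by Lemma 2. The allotment is always possible: with the ballast, $C_i$ offers at least $k(Q-x_i)$, and the earlier layers have taken $k(Q-x_{i-1})$ in all. Call the remainder $z^{h+1}$. Its total is $kx_h$.

*Trips.* The trips collect $z^{h+1},z^h,\dots,z^1$ in this order. To collect $z^{h+1}$, add temporary ballast $k(4a/b-x_h)$ and apply Lemma 1 to $\hat C$ with $x'=0$ and $x=4a/b$. This costs at most
$$3a|\hat C|+\tfrac32bD(z^{h+1}).$$
Remove the temporary ballast. The loads are now at most $4a/b<x_{h-1}$, and their average is $x_h$. We can therefore apply Lemma 1 to $C_h,\dots,C_1$ in turn, raising all loads to $x_{h-1},\dots,x_0=Q$.

A layer $i\ge2$ has middle rate $3\rho_i$ and width $4\rho_i/b$. It costs at most
$$3\rho_i|C_i|+\tfrac32bD(z^i).$$
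Layer 1 has middle rate $\bar r=(\rho_0+\rho_1)/2$. Our choice of $\eta$ gives the identities
$$\frac{2\bar r}{\Delta}=2\eta\bar r+\frac32b,\qquad \bar r(1+2\eta\Delta)=3\rho_1 .$$
By Lemma 2, this layer costs at most
$$\bar r\bigl(|C_1|+2\eta D(z^1)\bigr)+\tfrac32bD(z^1)\le3(2+\varepsilon)(1+\varepsilon)\rho_1L(x_1)+\tfrac32bD(z^1).$$
Since $\sum_iD(z^i)=D$, the total fuel is at most
$$\frac92A+\frac32B+3(2+\varepsilon)(1+\varepsilon)\sum_{i=1}^h\rho_iL(x_i).\tag{1}$$

*Choice of $\rho_1$.* We try every value $\rho_0(1+\varepsilon)^{-t}$, $t=0,1,\dots$, that exceeds $\rho_0/5$, and keep the best schedule.

Let $\Lambda(\rho)$ be the distance that the optimal schedule travels at a rate above $\rho$, so that $L(x_i)=\Lambda(\rho_i)$. Draw $u$ uniformly from $[0,1)$, and put $\sigma_i=\rho_05^{1-i-u}$. Let $\rho_1$ be the least candidate that is at least $\sigma_1$. Then $\sigma_i\le\rho_i\le(1+\varepsilon)\sigma_i$. As $\Lambda$ is nonincreasing,
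$$\mathbb E\sum_{i=1}^h\rho_i\Lambda(\rho_i)\le(1+\varepsilon)\,\mathbb E\sum_{i:\ \sigma_i>a/(1+\varepsilon)}\sigma_i\Lambda(\sigma_i)=\frac{1+\varepsilon}{\ln5}\int_{a/(1+\varepsilon)}^{\rho_0}\Lambda(\rho)\,d\rho .$$
The integral is at most $B+\varepsilon A$. Substituting in (1) completes the proof. ∎

**Theorem 6.** *In the linear model, a schedule with at most $k$ trips and fuel at most $5.23\cdot\mathrm{OPT}$ can be found in polynomial time. It is feasible for EQ-INF-FM, UNEQ-INF-FM and EQ-CAP-FM. For UNEQ-CAP-FM its loads are at most $Q+\max_vw_v$.*

**Proof:** If the weights are equal, scale them to 1 and round $Q$ down. We have $3/2+6/\ln5<5.2281$, so apply Theorem 5 with a small constant $\varepsilon$ and remove the ballast.

Keep the $k$ walks fixed. Let $t_{vj}$ be the distance along walk $j$ from its last visit to $v$ to its end. If trip $j$ collects a fraction $\xi_{vj}$ of object $v$, then the fuel is at least $a$ times the total length, plus
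$$b\sum_{v,j}w_vt_{vj}\xi_{vj}.$$
Equality holds when every pickup is made at the last visit. The cost is linear in $\xi$, so Theorem 2 gives the claims for unequal weights and for infinite capacity.

For unit weights, the constraints $\sum_j\xi_{vj}=1$ and $\sum_v\xi_{vj}\le Q$ define an integral transportation polytope. A minimum cost flow then gives an integral assignment with no excess. ∎

**Theorem 7 (UNEQ-CAP-FM).** *In the linear model, for fixed $\varepsilon$, a schedule with at most $k$ trips, loads at most $(1+\varepsilon)Q$ and fuel $O(1/\varepsilon)\cdot\mathrm{OPT}$ can be found in polynomial time.*

**Proof:** It suffices to achieve load $(1+3\varepsilon)Q$. Call an object *big* if it weighs more than $\varepsilon Q$. Take the schedule of Theorem 6, whose loads are at most $2Q$. Divide the other objects of each trip into *full* groups of weight in $[\varepsilon Q,2\varepsilon Q)$ and at most one lighter group. Each trip yields at most $2/\varepsilon+1$ groups.

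The big objects fit in $k$ bins of size $Q$. The algorithm of Hochbaum and Shmoys [14] therefore packs them into $k$ bins of size $(1+\varepsilon)Q$. Add each full group to a bin of current weight below $Q$, which exists because $W\le kQ$. Then add the lighter groups, at most one per bin. Each bin weighs at most $(1+3\varepsilon)Q$ and holds at most $M=1/\varepsilon+2$ groups. We turn each bin into one trip. If $a=b=0$, any order will do.

Imagine collecting each group alone, along its original trip, at the inflated rate $a+bMx$. The total inflated fuel is $O(1/\varepsilon)\cdot\mathrm{OPT}$. For an integer $t$, let *stage $t$* of a group consist of the objects after whose pickup this rate lies in $(2^{t-1},2^t]$. For a nonempty stage, let $\ell_t$ be the distance along the original trip from the first object of the stage to the end. A loop from the depot of length at most $2\ell_t$ collects the stage.

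The trip of a bin runs the loops of all its groups in increasing order of $t$. It holds at most $M$ groups, so its true rate during a loop of stage $t$ is at most $2^t$. The loops of one group thus cost at most $\sum_t2^{t+1}\ell_t$. The distance $\ell_t$ is traveled at an inflated rate above $2^{t-1}$, so this sum is at most 8 times the group's inflated fuel.

Finally, fetch each big object by its own loop. These loops have total length at most $2D/(\varepsilon Q)$ and rate at most $a+4bQ$. By Theorem 3 they cost at most $8\,\mathrm{OPT}/\varepsilon$. ∎

### 3.1. Computing the quota tours

We prove Theorem 4. Assume $m>0$, give the depot weight zero, and let $U$ be the vertex set of an optimal family of paths.

**Hubs.** Mark the depot. Walk along each path, and mark a vertex whenever its distance along the path from the previous mark exceeds $\varepsilon L/10$. This gives a set $H\subseteq U$ of at most $1+10/\varepsilon$ *hubs*, with
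$$\delta:=\max_{v\in U}d(v,H)\le\varepsilon L/10.$$
We try all choices of $H$ and $\delta$, and return the shortest tour found that meets the quota. Consider the correct choice. Let $V$ be the set of vertices within distance $\delta$ of $H$, and discard the rest.

**Growth.** Fix $\lambda\ge0$. We grow numbers $y_S$, for $S\subset V$, from zero in continuous time. An edge is *tight* if the values $y_S$ of the sets it crosses sum to its length. Let $G_\tau$ be the graph of edges that are tight at time $\tau$. The *slack* of a hub-free set $X$ is
$$\lambda w(X)-2\sum_{S\subseteq X}y_S.$$
A set is *spent* if it is hub-free and has slack zero. At each moment, every component of $G_\tau$ that is not spent raises its value at unit rate. This includes the component of the depot. We stop when $G_\tau$ is connected.

The sets with $y_S>0$ are the *moats*. They form a laminar family. No edge is ever overloaded. No slack is negative: for moats this follows from the rule, and for any other hub-free set by summing over the maximal moats inside it. Components with a hub always grow, so from time $\delta$ on every component contains a hub.

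A spanning tree $F$ of tight edges is *admissible* if it induces a connected subgraph on every moat. One example is a minimum spanning tree with respect to the times at which edges become tight.

**Lemma 3.** *Given an admissible tree $F$ and a set $X$ of $j$ vertices, we can find a subtree $T$ of $F$ that contains $H\cup X$ and satisfies*
$$|T|-\lambda w(T)\le L-\lambda m+j\delta.\tag{2}$$

**Proof:** Call the components of $F\cap G_\tau$ the *clusters* at time $\tau$. Over all times they form a laminar family.

An edge inside a moat receives no further load once that moat starts to grow. Hence every growing component of $G_\tau$ is a cluster. A spent component of $G_\tau$ is partitioned by clusters that cut none of the moats inside it. Their slacks are nonnegative and sum to zero, so these clusters are spent.

Start with $T=F$. While some spent cluster disjoint from $X$ is crossed by exactly one edge of $T$, delete its vertices from $T$. At the end $V\setminus T$ is a disjoint union of spent clusters.

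For $Z\subseteq V$, let $Y(Z)$ be twice the sum of $y_S$ over the moats that meet $Z$ and avoid the depot. The set $V\setminus U$ is hub-free. Therefore
$$Y(T)\le Y(V)-\lambda w(V\setminus T),\qquad Y(U)\ge Y(V)-\lambda w(V\setminus U).\tag{3}$$

Fix a time. Suppose a rooted path meets $p\ge1$ growing sets other than that of the depot. It crosses the boundary of each at least twice, except possibly the one in which it ends, which it crosses at least once. It also leaves the set of the depot. This gives at least $2p$ crossings. Summing over the optimal paths and integrating over time gives $L\ge Y(U)$.

Again fix a time, and contract the current clusters in $T$. The result is a tree. Its non-growing nodes have degree at least 2, except for at most $j$ that meet $X$. After time $\delta$ there are no non-growing nodes. So if $p$ nodes other than that of the depot are growing, the degrees of all growing nodes sum to at most $2p+j$ before time $\delta$, and to at most $2p$ afterwards. The edges of $T$ are tight, so integration gives $|T|\le Y(T)+j\delta$.

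Combining these two bounds with (3) and $w(U)\ge m$ gives (2). ∎

Call a tree *good* for $\lambda$ if it contains $H$, lies in an admissible tree, and satisfies (2) with $j=4$.

**Choosing $\lambda$.** Let $T_\lambda$ be the tree obtained by growth and Lemma 3 with $X=\emptyset$, breaking ties by a fixed rule. If $w(T_0)\ge m$, then $|T_0|\le L$, and doubling $T_0$ proves the theorem. Assume $w(T_0)<m$. If $V$ has $N$ vertices and $\lambda>2N\delta/\min_{v\ne0}w_v$, then no cluster is spent and $T_\lambda$ spans $V$.

Apply parametric search [16]. Run the procedure with $\lambda$ symbolic, keeping an interval $(\lambda',\lambda'')$ with $w(T_{\lambda'})<m\le w(T_{\lambda''})$. There are $O(N)$ events, and all compared quantities are affine in $\lambda$ with coefficients of polynomial size. When the root of a comparison lies inside the interval, run the procedure at that root and shrink the interval.

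At the end, all parameters in the open interval produce the same events, the same admissible tree $F$, and the same subtree $T$. Let $\lambda=\lambda'$ if $w(T)\ge m$, and $\lambda=\lambda''$ otherwise. Exactly one of $T$ and $T_\lambda$ meets the quota.

The tree $T$ is good for this $\lambda$. To see this, let the parameter tend to $\lambda$, and consider the interior of a phase between events whose duration stays positive. In the limit, a growing set is connected by tight edges. It is not spent and no tight edge leaves it, since otherwise its growth would violate a constraint. The non-growing sets remain spent and connected, so any component formed from them is spent.

Thus the limit obeys the growth rule for $\lambda$. The edges of $F$ stay tight and no new moat appears, so $F$ stays admissible. Inequality (2) passes to the limit.

**Making the trees nested.** For each non-singleton set $Z$ that is a moat or equals $V$, take the tight edges inside $Z$ and contract the maximal moats properly contained in $Z$. An admissible tree is exactly a choice of one spanning tree in each of these graphs. Hence any two admissible trees are linked by at most $N$ exchanges $F'=F-e+e'$, where $e$ and $e'$ belong to the graph of the same $Z$.

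Let $\tau$ be the time when $Z$ starts to grow, or the final time if $Z=V$. The length of $e$ is the total time before $\tau$ that its two ends spend in growing sets. It therefore lies in $[2(\tau-\delta),2\tau]$, and so does the length of $e'$.

Apply Lemma 3 to $F$, with $X$ the two ends of $e'$. The resulting tree $R$ contains $e$. So $R\subseteq F$ and $R-e+e'\subseteq F'$ are good trees on the same vertex set.

For two subtrees of one tree that both contain $H$, the values of $|T|-\lambda w(T)$ have the same sum as its values on their union and intersection. If both subtrees are good, then so is the better of the union and the intersection.

We can therefore link our two good trees by a sequence of $O(N)$ good trees, in which consecutive members are nested or have equal vertex sets. This sequence contains a pair $T\subset T'$ with $w(T)<m\le w(T')$.

**Meeting the quota.** Choose $\theta$ with $(1-\theta)w(T)+\theta w(T')=m$. By (2),
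$$(1-\theta)|T|+\theta|T'|\le L+4\delta.$$
The rest of $T'$ consists of branches hanging from $T$. Count the attaching edge in the length of each branch. Add the branches to $T$ in increasing order of length per unit weight, stopping just before the branch $Z$ that would reach the quota. Let $T''$ be the tree so far, and let the missing weight be $\phi\,w(Z)$. The ordering gives
$$|T''|+\phi|Z|\le L+4\delta.$$

The vertices of $Z$ lie on a cycle of length at most $2|Z|$. Averaging over arcs as in Lemma 1 gives a walk on this cycle of weight at least $\phi\,w(Z)$ and length at most $2\phi|Z|$. Join its ends to their nearest hubs. Connect these hubs by a walk of length at most $2|T''|$ that visits all of $T''$.

After short-circuiting, we have a tour that meets the quota and has length at most $2L+10\delta\le(2+\varepsilon)L$. This proves Theorem 4. ∎

### 3.2. Arbitrary fuel curves

Now let the objects have unit weight, let $Q\le n$ be an integer, and let $0\le r(0)\le\dots\le r(Q)$ be arbitrary. The curve may have flat parts and jumps, so a single extra object can raise the rate by any factor. The layers then have unrelated widths, and we must choose their contents jointly.

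**Theorem 8.** *There is an absolute constant $c$ and a polynomial-time algorithm with the following property. Given objects of equal weight, a capacity, a number $k$ and any nonnegative nondecreasing fuel curve, it finds a feasible schedule with fuel at most $c\cdot\mathrm{OPT}$.*

The proof gives $c<32000$. We have not tried to optimize this constant.

**Labels.** Round each positive value among $r(1),\dots,r(Q)$ up to a power of two. Let $p_1<\dots<p_h$ be the distinct results, where $p_1$ may be zero. The value $p_i$ belongs to the loads in $(q_{i-1},q_i]$, where $q_0=0$ and $q_h=Q$. Put
$$\Delta_i=q_i-q_{i-1},\qquad N_i=n-kq_{i-1}.$$
A labeling of the objects by $1,\dots,h$ is *valid* if, for every $i$, at least $N_i$ objects have label at least $i$. Let $D_i$ be the sum of $d_v$ over the objects with label $i$.

**Lemma 4.** *Given a valid labeling and tours $C_i$ through the objects of label $i$, we can find a feasible schedule with fuel at most $\sum_ip_i(|C_i|+2D_i/\Delta_i)$.*

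**Proof:** Collect the labels in increasing order, keeping all loads at most $q_i$ after round $i$. At the start of round $i$, each trip has room for at least $\Delta_i$ objects below $q_i$. So the total room $M$ is at least $k\Delta_i$. At most $kq_i$ objects have labels up to $i$, by validity if $i<h$ and by $n\le kQ$ if $i=h$. Hence the room suffices.

Pad $C_i$ to $M$ objects with ballast. Cut it into arcs whose sizes are the rooms of the trips, using a random integer rotation. As in Lemma 1, the expected total length of the loops is at most $|C_i|+2kD_i/M$. Take the best rotation and discard the ballast. The rate throughout this round is at most $p_i$. ∎

In an optimal schedule, give an object label $i$ if the load just after its pickup lies in $(q_{i-1},q_i]$. This labeling is valid. Put $L_i=L(q_{i-1})$. As in Theorem 3, the objects with label at least $i$ lie on rooted paths of total length $L_i$. Each path has at most $\Delta_i$ objects of label $i$. Moreover $\sum_{j\le i}p_j\le2p_i\le4r(x)$ for $x\in(q_{i-1},q_i]$. For this labeling, therefore,
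$$D_i\le\Delta_iL_i,\qquad \sum_ip_iL_i\le4\,\mathrm{OPT}.\tag{4}$$

**Blocks.** For a power of two $R$, let *ring $R$* consist of the objects with $R/2<d_v\le R$.

**Lemma 5.** *In polynomial time we can partition the objects into ordered blocks. Each block $K$ lies in one ring $R_K$ and has a tour of length at most $3R_K$. Moreover, there exists a valid labeling $\ell$, nonincreasing along each block, such that*
$$\sum_KR_K\max_{v\in K}p_{\ell(v)}\le864\,\mathrm{OPT},\qquad\sum_KR_K\sum_{v\in K}\frac{p_{\ell(v)}}{\Delta_{\ell(v)}}\le8\,\mathrm{OPT}.$$

**Proof:** Let $L^R(m)$ be the least total length of rooted paths that cover $m$ objects of ring $R$. For each $m\ge1$, Theorem 4 with $\varepsilon=1$ gives a tour on at least $m$ objects of this ring, of length at most $3L^R(m)$.

For $t=1,2,\dots$, take the tour with the most objects among those of length at most $2^tR$, if there is one. Cut it into at most $2^t$ segments of length at most $R$, and delete the objects that appeared earlier. Stop when the ring is covered. The nonempty segments are the blocks, and listing them in turn orders the ring.

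The tour for quota $m$ is longer than $R$. If its length lies in $(2^{t-1}R,2^tR]$, then the first $m$ objects of the ring meet fewer than $2^{t+1}\le12L^R(m)/R$ blocks.

Let $m_{R,i}$ be the number of objects in ring $R$ whose label in the optimal schedule is at least $i$. We claim that
$$\sum_RL^R(m_{R,i})\le18L_i.\tag{5}$$
Take one of the rooted paths $P$. For each $R$, choose a maximal set of its vertices in ring $R$ that are pairwise at least $R/4$ apart along $P$. Let there be $\nu_R$ of these *centers*. The vertices of the ring within distance $R/4$ of one center along $P$ lie on a rooted path of length at most $3R/2$. By maximality, these paths cover all vertices of $P$ in the ring.

Extend the distance from the depot linearly along the edges of $P$. This function is 1-Lipschitz. The stretches of length $R/4$ that precede the centers are disjoint, and on them the function lies in $(R/4,5R/4]$. Any value lies in at most three such ranges. Hence $\sum_R\nu_RR/4\le3|P|$, and the new paths have total length at most $18|P|$. This proves (5).

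Now permute the labels within each ring to make them nonincreasing in our order. The resulting labeling $\ell$ is valid. By (5), the blocks that contain a label of at least $i$ satisfy $\sum R_K\le216L_i$. With (4), this gives the first inequality. The second follows from (4), because $R<2d_v$ throughout ring $R$. ∎

**A covering problem.** Write $n_K$ for the number of objects in block $K$. Its *sizes* are the positive numbers among $n_K,\lfloor n_K/2\rfloor,\lfloor n_K/4\rfloor,\dots$. Each size is at least twice the next.

An *option* $(K,s,i)$, with $s$ a size of $K$, offers label $i$ to the first $s$ objects of $K$. We call $i$ its *level*. Its cost is
$$R_K\,p_i\left(1+\frac{s}{\Delta_i}\right).$$
For a set $X$ of options, let $s_X(K,i)$ be the largest size of an option of $X$ for block $K$ at level $i$ or higher, or zero if there is none. Call $X$ a *cover* if
$$\sum_Ks_X(K,i)\ge N_i\quad\text{for all }i.$$

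**Lemma 6.** *Some cover costs at most $1776\,\mathrm{OPT}$.*

**Proof:** Take $\ell$ from Lemma 5, and write $\kappa_v=p_{\ell(v)}/\Delta_{\ell(v)}$. For each size $s$ of a block $K$, let $v$ minimize $\kappa_v$ over the first $\max(1,\lfloor s/2\rfloor)$ positions, and select $(K,s,\ell(v))$. Its level is at least the label of every position in $(\lfloor s/2\rfloor,s]$. These ranges partition the block, so the selected options form a cover.

For $s\ge2$, the range $(\lfloor s/4\rfloor,\lfloor s/2\rfloor]$ has at least $s/5$ positions, and these ranges are disjoint. Including $s=1$, the terms $s\kappa_v$ of block $K$ therefore sum to at most $6\sum_{u\in K}\kappa_u$.

For each block and level, keep only the largest selected option. We still have a cover. The terms $p_i$ of block $K$ now sum to at most $2\max_{u\in K}p_{\ell(u)}$. The total cost is at most $(2\cdot864+6\cdot8)\,\mathrm{OPT}$. ∎

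**Lemma 7.** *A cover of at most 6 times the minimum cost can be found in polynomial time.*

**Proof:** Start with $X=\emptyset$. While $X$ is not a cover, perform the following round.

1. Choose a level $i^*$ with the largest deficit $\Gamma=N_{i^*}-\sum_Ks_X(K,i^*)$.
2. Let the *gain* $\gamma(o)$ of an option $o$ be the increase that adding it would cause in $\sum_Ks_X(K,i^*)$, truncated at $\Gamma$.
3. Pay $y\gamma(o)$ toward every option $o$, where $y\ge0$ is the least value at which an option of positive gain becomes fully paid. Add that option to $X$.

At the end, examine the options in reverse order of addition, and delete each one whose removal leaves a cover. Call the result $X^*$.

In every round, the gains of the options of any cover sum to at least $\Gamma$. So every cover costs at least $\sum y\Gamma$, summed over the rounds. The options of $X^*$ are fully paid. It thus suffices to show that their gains sum to at most $6\Gamma$ in each round.

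Fix a round with current set $X$, and let $Z$ consist of the options of $X^*$ with positive gain. By the order of deletion, each $o=(K,s,i)\in Z$ has a *witness* $i_o$: a level whose requirement fails for $(X\cup X^*)\setminus\{o\}$. Hence
$$i\ge\max(i^*,i_o),\qquad s>s_X(K,i^*),\qquad s>s_X(K,i_o).$$
The function $s_X(K,\cdot)$ is nonincreasing. So for every $j$ between $i^*$ and $i_o$, inclusive, we have $i\ge j$ and $s>s_X(K,j)$. Also, options of $Z$ for the same block have distinct sizes, since otherwise one of them would have no witness.

Split $Z$ into two parts according to whether $i_o\ge i^*$. In a nonempty part, let $o$ have the witness $j$ closest to $i^*$. Every other option of the part has level at least $j$, and size greater than $s_X(K,j)$ for its block $K$.

For one block, list the sizes of these other options as $s_1>\dots>s_t$, and put $s_{t+1}=s_X(K,j)$. Each number is at least twice the next. Hence $s_u\le2(s_u-s_{u+1})$ for $u\le t$, and
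$$s_1+\dots+s_t\le2\bigl(s_1-s_X(K,j)\bigr).$$
Without $o$ the requirement at level $j$ fails. So the differences $s_1-s_X(K,j)$, summed over the blocks, are less than the deficit at $j$, which is at most $\Gamma$.

The other options of the part thus have total gain at most $2\Gamma$, and $\gamma(o)\le\Gamma$. The two parts together give $6\Gamma$. ∎

**Proof of Theorem 8:** The algorithm is as follows.

1. Compute the blocks of Lemma 5 and the cover of Lemma 7.
2. Give each object the highest label that the cover offers it. Since $N_1=n$, every object receives a label, and the labeling is valid.
3. Form $C_i$ by joining the tours of the blocks that have an option at level $i$, and apply Lemma 4.

An option $(K,s,i)$ contributes at most $3R_K$ to $|C_i|$ and at most $sR_K$ to $D_i$. The fuel is therefore at most three times the cost of the cover. By Lemmas 6 and 7, it is at most $3\cdot6\cdot1776\cdot\mathrm{OPT}<32000\cdot\mathrm{OPT}$. ∎

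## 4. Conclusion

Cumulative VRPs admit constant factor approximations when the number of offloads is prescribed, which answers the question of [9]. The one version in which feasibility is NP-hard needs an arbitrarily small excess in capacity, with a factor that depends on the excess. For equal weights, monotonicity of the fuel curve is enough for a constant factor.

We leave open whether the factor in Theorem 7 can be made independent of $\varepsilon$, and whether arbitrary fuel curves admit a factor close to that of the linear model.

## References

1. S. Arora, G. Karakostas, A 2+ε approximation algorithm for the k-MST problem, Math. Program. 107 (2006).
2. A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, B. Schieber, A unified approach to approximating resource allocation and scheduling, J. ACM 48 (2001).
3. A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, M. Sudan, The minimum latency problem, STOC 1994.
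4. K. Chaudhuri, B. Godfrey, S. Rao, K. Talwar, Paths, trees, and minimum latency tours, FOCS 2003.
5. M. Cheung, J. Mestre, D. Shmoys, J. Verschae, A primal-dual approximation algorithm for min-sum single-machine scheduling problems, SIAM J. Discrete Math. 31 (2017).
6. N. Christofides, Worst-case analysis of a new heuristic for the travelling salesman problem, Report 388, Carnegie Mellon University, 1976.
7. J. Fakcharoenphol, C. Harrelson, S. Rao, The k-traveling repairmen problem, ACM Trans. Algorithms 3 (2007).
8. N. Garg, Saving an epsilon: a 2-approximation for the k-MST problem in graphs, STOC 2005.
9. D. Gaur, A. Mudgal, R. R. Singh, Routing vehicles to minimize fuel consumption, Oper. Res. Lett. 41 (2013).
10. M. Goemans, J. Kleinberg, An improved approximation ratio for the minimum latency problem, Math. Program. 82 (1998).
11. M. Goemans, D. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (1995).
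12. I. L. Gørtz, M. Molinaro, V. Nagarajan, R. Ravi, Capacitated vehicle routing with non-uniform speeds, arXiv:1012.1850.
13. M. Haimovich, A. H. G. Rinnooy Kan, Bounds and heuristics for capacitated routing problems, Math. Oper. Res. 10 (1985).
14. D. Hochbaum, D. Shmoys, Using dual approximation algorithms for scheduling problems: theoretical and practical results, J. ACM 34 (1987).
15. C. S. Martin, M. R. Salavatipour, Minimizing latency of capacitated k-tours, Algorithmica 80 (2018).
16. N. Megiddo, Combinatorial optimization with rational objective functions, Math. Oper. Res. 4 (1979).
17. M. H. Mulati, R. Fukasawa, F. K. Miyazawa, The arc-item-load and related formulations for the cumulative vehicle routing problem, Discrete Optim. 45 (2022).
18. S. U. Ngueveu, C. Prins, R. Wolfler Calvo, An effective memetic algorithm for the cumulative capacitated vehicle routing problem, Comput. Oper. Res. 37 (2010).
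19. I. Post, C. Swamy, Linear programming-based approximation algorithms for multi-vehicle minimum latency problems, SODA 2015; arXiv:1411.4573.
20. D. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Program. 62 (1993).
21. J. Zhao, M. Xiao, Approximation algorithms for the cumulative vehicle routing problem with stochastic demands, arXiv:2507.08316; preliminary version in ISAAC 2024.
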